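# A Short Proof of the Privacy Noise Condition for Distributed Projection LMS over Linear Multitask Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of the main theorem of Wang, Tay, Wei and Wang on privacy-preserving distributed projection least mean squares (LMS). The theorem specifies a noise power that keeps the linear least-mean-square error in estimating an agent's task above a prescribed threshold. We subtract from the task a linear function of the privacy noise, chosen so that the difference is uncorrelated with the transmitted message. Expanding one square then proves the theorem, with no formula for the optimal estimator, no matrix inverse and no spectral decomposition. The same computation shows that the noise power may be multiplied by the ratio of the privacy threshold to the total variance of the task. A two-agent example shows that this factor is best possible and that the theorem does not extend to nonlinear estimators.

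**Index Terms**—Multitask networks, inference privacy, additive noise, linear estimation, covariance inequality.

## I. Introduction

Agents in a multitask network estimate related parameters, and they gain accuracy by exchanging their estimates [3], [4]. Each message also tells the recipient something about the sender's own parameter, or task. An agent can limit this disclosure by adding noise to its messages, and it then needs to know how much noise is enough.

Several criteria have been used to decide this. The work [5] studies perturbed exchanges under differential privacy, while [6], [7] measure privacy by an adversary's mean-square error. Wang, Tay, Wei and Wang [1], following their conference paper [2], apply a mean-square criterion to the linearly constrained networks of [4]. Their noise design rests on a closed-form sufficient condition for privacy [1, Theorem 1]. Its proof starts from the error formula for the optimal linear estimator [8], diagonalizes the covariance matrix of the intermediate estimate, and bounds the resulting sum term by term.

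Our objective is to prove this theorem, in its full generality, directly from the moments of the noise. The method of pairing the estimation error with an auxiliary variable orthogonal to all admissible estimators is classical. It underlies the Bayesian bounds of Weinstein and Weiss [9]; see also [10]. Our contribution is the choice of auxiliary vector, which is built from the privacy noise itself and removes the covariance of the intermediate estimate from the argument. We use no result of [1], and we do not revisit its subsequent convergence and performance analysis.

Sections II and III recall the model and the strategy. Section IV proves the theorem and then improves its constant. Section V examines the limits of both results, and Section VI concludes.

*Notations:* Random quantities are in boldface. We write $(\cdot)^\top$ for the transpose, $\operatorname{Tr}$ for the trace, $\|\cdot\|$ for the Euclidean norm, $I$ for an identity matrix and $\operatorname{col}\{\cdot\}$ for a stacked vector.

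## II. Linear Multitask Networks

In this section, we recall the model of [1]. There are $N$ agents in a connected network, and $\mathcal N_k$ consists of agent $k$ and its neighbors. The task of agent $k$ is a random vector $\boldsymbol w_k^o\in\mathbb R^{M_k}$ with covariance matrix $W_{kk}$. At time $i\ge0$, the agent sees a regressor $\boldsymbol u_k(i)$ and the scalar

$$
\boldsymbol d_k(i)=\boldsymbol u_k^\top(i)\boldsymbol w_k^o+\boldsymbol v_k(i). \tag{1}
$$

The tasks satisfy the local constraints

$$
\mathcal D_k\operatorname{col}\{\boldsymbol w_\ell^o\}_{\ell\in\mathcal N_k}+b_k=0, \tag{2}
$$

where $\mathcal D_k$ has full row rank and a nontrivial null space. The data are subject to three assumptions in [1]. Our proof does not need them, but the example in Section V satisfies them.

**Assumption 1** (Measurement noise). Each sequence $\boldsymbol v_k(i)$ is centered and temporally white, with constant variance.

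**Assumption 2** (Regressors). The vectors $\boldsymbol u_k(i)$ are centered and uncorrelated across agents and times. Their covariance matrices are positive definite and do not depend on $i$.

**Assumption 3** (Independence). Tasks, regressors and measurement noises are mutually independent.

## III. Privacy-Preserving Distributed Projection LMS

In this section, we describe the strategy of [1] and the constraint that it must meet.

### A. Adapt-Then-Project Strategy

Starting from $\boldsymbol w_k(-1)=0$, agent $k$ carries out three steps at every time $i\geq 0$.

1. *Adaptation.* With step size $\mu_k>0$, it computes
$$
\boldsymbol\psi_k(i)=\boldsymbol w_k(i-1)+\mu_k\boldsymbol u_k(i)\big(\boldsymbol d_k(i)-\boldsymbol u_k^\top(i)\boldsymbol w_k(i-1)\big). \tag{3}
$$
2. *Exchange.* It draws a privacy noise $\boldsymbol n_k(i)$ and transmits
$$
\boldsymbol\psi'_k(i)=\boldsymbol\psi_k(i)+\boldsymbol n_k(i). \tag{4}
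$$
3. *Projection.* It stacks $\boldsymbol\psi_k(i)$ with the messages it has received and projects the result, with deterministic weights, onto the affine set defined by (2). Its own block of the projection is $\boldsymbol w_k(i)$.

As in [1], the intermediate estimates are taken to have finite second moments.

**Assumption 4** (Privacy noise). The entries of $\boldsymbol n_k(i)$ are independent and identically distributed, centered, and of variance $\sigma_{n,k}^2(i)$. The noises are drawn independently across agents and times, and independently of the tasks and the data.

The vector $\boldsymbol\psi_k(i)$ is a function of the data and of earlier noises, so it is independent of $\boldsymbol n_k(i)$. Hence

$$
\mathbb E\boldsymbol n_k(i)=0,\qquad
\mathbb E\big[\boldsymbol n_k(i)(\boldsymbol w_k^o)^\top\big]=0,\qquad
\mathbb E\big[\boldsymbol n_k(i)\boldsymbol\psi'_k(i)^\top\big]=\mathbb E\big[\boldsymbol n_k(i)\boldsymbol n_k(i)^\top\big]=\sigma_{n,k}^2(i)I. \tag{5}
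$$

These relations are all that we use about the strategy. They remain valid if the noises are merely uncorrelated with one another, because $\boldsymbol\psi_k(i)$ is affine in the earlier noises once the tasks and data are given.

### B. Privacy Constraint

Let $\widehat{\boldsymbol w}_{k|\psi'_k}(i)$ be the linear least-mean-square estimator of $\boldsymbol w_k^o$ from $\boldsymbol\psi'_k(i)$. This is the best estimator of the form $A\boldsymbol\psi'_k(i)+a$, with a deterministic matrix $A$ and vector $a$. For a threshold $0\le\delta_k<\operatorname{Tr}(W_{kk})$, the privacy constraint is

$$
\mathbb E\big\|\boldsymbol w_k^o-\widehat{\boldsymbol w}_{k|\psi'_k}(i)\big\|^2\ge\delta_k. \tag{6}
$$

*Remark 1:* Constraint (6) is (7b) of [1]. The estimator is first described there as a least mean-square estimate, and it is defined to be the linear one before Theorem 1 is stated; see [1, (51)–(55)]. Section V shows that the theorem requires this definition. The endpoint $\delta_k=\operatorname{Tr}(W_{kk})$ is omitted because the theorem's hypothesis is undefined there.

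## IV. Privacy Noise Design

In this section, we prove [1, Theorem 1] and then obtain a smaller sufficient noise power. Let

$$
U_{kk}(i)=\mathbb E\big[(\boldsymbol w_k^o-\mathbb E\boldsymbol w_k^o)\,\boldsymbol\psi'_k(i)^\top\big]
$$

be the cross-covariance of the task and the message.

### A. Privacy Noise Power

**Theorem 1.** *Under Assumption 4, let agent $k$ and time $i\geq0$ satisfy*

$$
\sigma_{n,k}^2(i)\ge\frac{\operatorname{Tr}\big(U_{kk}^\top(i)U_{kk}(i)\big)}{\operatorname{Tr}(W_{kk})-\delta_k}. \tag{7}
$$

*Then every estimator $A\boldsymbol\psi'_k(i)+a$ of $\boldsymbol w_k^o$ has mean-square error at least $\delta_k$. In particular, (6) holds.*

*Proof.* Drop the indices, and put $\tau=\operatorname{Tr}(W)$ and $\boldsymbol e=\boldsymbol w^o-A\boldsymbol\psi'-a$. Define

$$
\boldsymbol z=\boldsymbol w^o-\mathbb E\boldsymbol w^o-\sigma^{-2}U\boldsymbol n. \tag{8}
$$

(If $\sigma=0$, then (7) forces $U=0$, and terms containing $\sigma^{-2}$ are read as zero.)

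By (5), $\mathbb E\boldsymbol z=0$ and $\mathbb E[\boldsymbol z\boldsymbol\psi'^\top]=U-U=0$, so $\mathbb E[\boldsymbol z^\top(A\boldsymbol\psi'+a)]=0$. Since $\boldsymbol n$ is uncorrelated with $\boldsymbol w^o$,

$$
\mathbb E[\boldsymbol z^\top\boldsymbol e]=\mathbb E[\boldsymbol z^\top\boldsymbol w^o]=\tau,
\qquad
\mathbb E\|\boldsymbol z\|^2=\tau+\sigma^{-2}\operatorname{Tr}(U^\top U). \tag{9}
$$

Expanding $\mathbb E\|\boldsymbol e-\boldsymbol z\|^2\ge0$ and applying (7), we obtain

$$
\mathbb E\|\boldsymbol e\|^2\ \ge\ 2\,\mathbb E[\boldsymbol z^\top\boldsymbol e]-\mathbb E\|\boldsymbol z\|^2\ =\ \tau-\sigma^{-2}\operatorname{Tr}(U^\top U)\ \ge\ \delta. \qquad\blacksquare
$$

*Remark 2:* The proof in [1] has two stages. The first quotes the solution of the linear estimation problem, whose error is

$$
\tau-\operatorname{Tr}\big(U(X+\sigma^2I)^{-1}U^\top\big),
$$

where $X$ is the covariance matrix of $\boldsymbol\psi$. The second eliminates $X$ by passing to its eigenbasis. One can shorten the second stage by quoting that inversion reverses the order of positive definite matrices, but the argument then rests on that fact and on the error formula. The proof above needs neither stage. It solves no estimation problem and never introduces $X$, and apart from (7) its only inequality is that a square is nonnegative.

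### B. Reduced Noise Power

The identities (9) give more than (7).

**Corollary 1.** *The conclusion of Theorem 1 still holds when (7) is weakened to*

$$
\sigma_{n,k}^2(i)\ge\frac{\delta_k}{\operatorname{Tr}(W_{kk})}\cdot\frac{\operatorname{Tr}\big(U_{kk}^\top(i)U_{kk}(i)\big)}{\operatorname{Tr}(W_{kk})-\delta_k}. \tag{10}
$$

*Proof.* The case $\delta=0$ is trivial, so let $\delta>0$. Then $\sigma=0$ again forces $U=0$, and (9) holds as before. By (10),

$$
\mathbb E\|\boldsymbol z\|^2\le\tau+\frac{\tau(\tau-\delta)}{\delta}=\frac{\tau^2}{\delta}.
$$

The Cauchy–Schwarz inequality now gives

$$
\tau^2=\big(\mathbb E[\boldsymbol z^\top\boldsymbol e]\big)^2\le\frac{\tau^2}{\delta}\,\mathbb E\|\boldsymbol e\|^2,
$$

and therefore $\mathbb E\|\boldsymbol e\|^2\ge\delta$. $\blacksquare$

*Remark 3:* The simulations in [1] use $\delta_k/\operatorname{Tr}(W_{kk})=0.1$, $0.6$ and $0.85$. For a given $U_{kk}(i)$, condition (10) asks for only these fractions of the power in (7).

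## V. Sharpness Analysis

In this section, we show that neither the constant in (10) nor the restriction to linear estimators can be relaxed in general. The proofs in Section IV do not depend on this section.

Take two neighboring agents with scalar tasks, constrained by $\boldsymbol w_1^o-\boldsymbol w_2^o=0$, and fix $0<\varepsilon<1$. Let the common task $\boldsymbol w^o$ and each regressor be uniform on $\{\pm1\}$. Let each measurement noise be uniform on $\{\pm\varepsilon\}$ and each privacy noise uniform on $\{\pm\sigma\}$. All these variables are independent, so Assumptions 1–4 hold.

Set $\mu_k=1$. Since $\boldsymbol u_k^2(i)=1$, the previous estimate cancels in (3), and

$$
\boldsymbol\psi'_k(i)=\boldsymbol w^o+\boldsymbol u_k(i)\boldsymbol v_k(i)+\boldsymbol n_k(i). \tag{11}
$$

Thus $W_{kk}=U_{kk}(i)=1$ for all $k$ and $i$. With $\delta_k=\delta\in(0,1)$, condition (7) reads $\sigma^2\ge1/(1-\delta)$, and condition (10) reads $\sigma^2\ge\delta/(1-\delta)$.

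**Proposition 1.** *In this network, the following hold for every $\delta\in(0,1)$.*

*(a) If (10) fails, then (6) fails for all sufficiently small $\varepsilon$.*

*(b) If $\sigma\ge2$, then a nonlinear estimator recovers the task exactly from any single message.*

*Proof.* (a) Put $s=\sigma^2+\varepsilon^2$. By (11), the estimator $\boldsymbol\psi'/(1+s)$ has mean-square error

$$
\frac{s^2+s}{(1+s)^2}=\frac{s}{1+s}.
$$

If $\sigma^2<\delta/(1-\delta)$, then $s<\delta/(1-\delta)$ for small $\varepsilon$, and this error is below $\delta$.

(b) Since $|\boldsymbol w^o+\boldsymbol u\boldsymbol v|<2\le\sigma$, we have $\boldsymbol n=\sigma\operatorname{sgn}\boldsymbol\psi'$. Since $|\boldsymbol u\boldsymbol v|<1$, it follows that

$$
\boldsymbol w^o=\operatorname{sgn}\big(\boldsymbol\psi'-\sigma\operatorname{sgn}\boldsymbol\psi'\big). \qquad\blacksquare
$$

By (a), the factor $\delta_k/\operatorname{Tr}(W_{kk})$ in (10) is best possible at each of its values in $(0,1)$, although particular networks may need less noise. By (b), with $\sigma$ large enough to satisfy (7), Theorem 1 would be false if the estimator in (6) were the conditional mean.

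## VI. Conclusion

We have proved the privacy noise condition of [1] using one auxiliary vector and one square. The same vector lowers the sufficient noise power by the factor $\delta_k/\operatorname{Tr}(W_{kk})$, which is optimal in general. Like the original theorem, these results concern linear estimation from a single message. A guarantee against nonlinear estimators would require distributional assumptions beyond those of [1].
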